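\documentclass[aps,amsmath,onecolumn,amssymb,notitlepage]{revtex4-1}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\Ps}{P_{\rm succ}}

\begin{document}

\title{Why must quantum Bayesian updates sometimes fail?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the theorem of Wiebe and Granade that a prior stored in the amplitudes of a quantum state cannot be updated efficiently by a blackbox method. Their proof reduces unstructured search to updating and then invokes the lower bound for Grover's problem. We derive all three parts of the theorem from one inequality, whose proof uses only linearity and the fact that a hypothesis with prior probability zero has posterior probability zero. The argument never counts queries, so the algorithms that the theorem excludes remain impossible when their query budgets are unlimited.
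\end{abstract}
\maketitle

\section{Introduction}

A probability distribution over $N$ hypotheses fits into the amplitudes of $\lceil\log_2 N\rceil$ qubits. An agent that keeps its beliefs in this form must also be able to revise them. On seeing evidence $E$, it should replace its prior $P(x)$ by the posterior
\begin{equation}
P(x|E)=\frac{P(E|x)P(x)}{P(E)},\qquad P(E)=\sum_x P(E|x)P(x).\label{eq:bayes}
\end{equation}
Quantum rejection sampling does this with a constant number of evaluations of the likelihood $P(E|x)$, but it can fail, and a failure damages the prior. Could a better method succeed more often, repair its failures, or avoid them altogether?

The main impossibility result of Wiebe and Granade~\cite[Theorem~1]{WG15} gives a negative answer to each question for algorithms with a limited number of queries. All three parts of their proof rest on the lower bound for quantum search~\cite{BBHT98}. The first part also uses amplitude amplification. The second introduces a noisy version of the search problem, follows the posterior through $O(\log N)$ successive updates and adds up the cost of the repairs.

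Some older results approach these questions without search. The closest are those of Soklakov and Schack~\cite{SS05}. They show that updating a single copy of the prior cannot be deterministic, since it can make non-orthogonal states orthogonal, and this already answers the third question. They also obtain the bound $P(E)/\max_x P(E|x)$ on the success probability, with the maximum taken over the support of the prior. Their derivation takes success to be described by a multiple of $\sum_x\sqrt{P(E|x)}\ket{x}\bra{x}$. To extend it to an arbitrary algorithm, one would first have to show that every successful branch acts in that way (see~\cite{BG14} for a result of this kind). As for repairs, Nielsen and Caves~\cite{NC97} show that a measurement outcome can be reversed with certainty only if its probability is independent of the input. To apply this, one would have to show that the failure probability of an arbitrary update algorithm does depend on the input.

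We avoid all of these steps by looking at the probability that the algorithm succeeds \emph{and} outputs one particular hypothesis. A one-line calculation then gives the bound of Soklakov and Schack for every algorithm, and the whole theorem follows from a single example. The calculation borrows two familiar ideas. Passing from basis states to superpositions by linearity is the idea of the no-cloning theorem~\cite{WZ82}. That a measurement operator annihilates the states on which its outcome never occurs is the starting point of unambiguous state discrimination~\cite{Che98}.

\section{Quantum Bayesian updating}\label{sec:main}

We first recall the setting of~\cite{WG15}, then prove the inequality and deduce the theorem. The hypotheses are $x\in\{1,\ldots,N\}$ with $N\ge2$. A blackbox algorithm is given
\begin{enumerate}
\item a register in an arbitrary pure state $\ket{\psi}=\sum_x\alpha_x\ket{x}$, which encodes the prior $P(x)=|\alpha_x|^2$;
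\item an oracle $O_E\ket{x}\ket{y}=\ket{x}\ket{y\oplus P(E|x)}$ and a number $\Gamma_E$ with $\max_xP(E|x)\le\Gamma_E\le1$.
\end{enumerate}
It may use ancillas, intermediate measurements and classical control.

\begin{definition}
A heralded update is a blackbox algorithm that reports success or failure and has the following property. For every input with $P(E)>0$, whenever it reports success its output is the posterior state
$$\sum_x\alpha_x\sqrt{P(E|x)/P(E)}\,\ket{x}.$$
We write $\Ps$ for the probability that it reports success.
\end{definition}

The only fact about quantum mechanics that we need is the Born rule. Once an algorithm and its oracle are fixed, any given event has probability $\bra{\psi}M\ket{\psi}$ for an operator $0\le M\le\openone$ that does not depend on $\ket{\psi}$. (If the running time is unbounded, $M$ is the increasing limit of the operators for the event to occur within $t$ steps.) With $A=\sqrt{M}$, this probability is $\|A\ket{\psi}\|^2$, and $\|A\|\le1$.

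\begin{lemma}\label{lem:main}
Suppose that $P(E|x)>0$ for all $x$, and let $m$ be a hypothesis with $P(m)>0$. Then every heralded update, however many queries it makes, has $\Ps\le P(E)/P(E|m)$.
\end{lemma}
\begin{proof}
Let $A$ be the operator for the event that the algorithm reports success and a measurement of its output in the computational basis gives $m$. The posterior state of the input $\ket{x}$ is $\ket{x}$ itself, so $A\ket{x}=0$ for all $x\ne m$. Hence, on the input $\ket{\psi}$,
\begin{equation}
\Ps\,P(m|E)=\|A\ket{\psi}\|^2=|\alpha_m|^2\,\|A\ket{m}\|^2\le P(m).\label{eq:key}
\end{equation}
Divide by $P(m|E)=P(E|m)P(m)/P(E)$.
\end{proof}

We can now prove the theorem. Apart from its last sentence, which strengthens it, the statement is that of~\cite[Theorem~1]{WG15}, with $\sum_x|\alpha_x|^2P(E|x)$ abbreviated to $P(E)$.

\begin{theorem}\label{thm:main}
Let $F$ be a heralded update that makes $O(1)$ queries and has $\Ps\in\Omega(P(E)/\Gamma_E)$. None of the following blackbox algorithms exists.
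\begin{enumerate}
\item A heralded update $G$ that makes $O(1)$ queries and has $\Ps\in\omega(P(E)/\Gamma_E)$.
\item An algorithm $H$ that makes $o(\sqrt{N}/\log N)$ queries and, whenever $F$ fails on an arbitrary input $\ket{\psi}$, restores $\ket{\psi}$.
\item An algorithm $I$ that maps an arbitrary input to its posterior state and makes $o(\sqrt{N})$ queries on average for every $O_E$.
\end{enumerate}
All three remain impossible if the restrictions on the number of queries are removed.
\end{theorem}
\begin{proof}
Take $P(E|1)=1$ and $P(E|x)=2^{-\lceil\log_2N\rceil}\le1/N$ for $x\ne1$, so that $\Gamma_E=1$. By Lemma~\ref{lem:main} with $m=1$, every heralded update satisfies, on the uniform prior,
\begin{equation}
\Ps\le P(E)/\Gamma_E<2/N\le1.\label{eq:example}
\end{equation}
The first inequality rules out $G$. Since~\eqref{eq:example} gives $\Ps<1$, it also rules out $I$, which is a heralded update that always succeeds.

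Suppose that $H$ exists. Run $F$, and after each failure apply $H$ and run $F$ again. Whatever the input is, every attempt starts from that input, so this loop is a heralded update. On the uniform prior, and for large $N$, every attempt succeeds with the same positive probability. The loop therefore has $\Ps=1$, which contradicts~\eqref{eq:example}.
\end{proof}

Alternating $F$ with $H$ is also a step in~\cite{WG15}, and a similar loop appears in~\cite{NC97}. Here a single completed update gives the contradiction, so the cost of the loop plays no role. Note that $H$ may use the entire workspace and measurement record of $F$. Note also that~\eqref{eq:example} excludes $I$ even if it is allowed to report failure with some constant probability below one.

The first inequality in~\eqref{eq:example} is sharp. The two-outcome measurement with success operator $\sum_x\sqrt{P(E|x)/\Gamma_E}\,\ket{x}\bra{x}$, which is the rejection sampling step of~\cite{SS05,WG15}, has $\Ps=P(E)/\Gamma_E$. Thus not even a constant factor can be gained over it in general.

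\section{Quantum Bayesian updating with a known prior}

The proof of Theorem~\ref{thm:main} is complete, but one may ask about algorithms that can also prepare the prior state for themselves. Part~2 is false for such algorithms, since $H$ could discard the damaged state and prepare a new one without any queries. The arguments of~\cite{WG15} for parts~1 and~3 use only the uniform prior, however, and so they do apply in this setting. We now prove this variant as well, so that it is not lost by the change of proof.

Here queries have to be counted. The tool is the hybrid argument of Bennett, Bernstein, Brassard and Vazirani~\cite{BBBV97} (see also~\cite{BBHT98,Zal99}), for which we claim no novelty. Stating it as a bound on the success probability gives both parts at once and removes the need for amplitude amplification.

\begin{lemma}\label{lem:hybrid}
Let $O_m$ be the oracle for the likelihood $P(E|x)=\delta_{xm}$. Suppose that an algorithm starts in a state independent of $m$, makes at most $T$ queries to $O_m$ and outputs $m$ with probability $p_m$. Then $\min_m p_m\le(2T+1)^2/N$.
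\end{lemma}
\begin{proof}
After deferring measurements, write the final state as $w_m=U_TO_mU_{T-1}\cdots O_mU_0\ket{0}$, where the unitaries $U_t$ do not depend on $m$ and the queries may be controlled. We may assume that the output is left in the register that holds the argument $x$ of the oracle. Let $\Pi_m$ project that register onto $\ket{m}$, and put $v_t=U_t\cdots U_0\ket{0}$. Removing the queries one at a time, starting with the first, and using $O_m-\openone=(O_m-\openone)\Pi_m$, we find
$$\|w_m-v_T\|\le\sum_{t=0}^{T-1}\|(O_m-\openone)v_t\|\le2\sum_{t=0}^{T-1}\|\Pi_mv_t\|.$$
Therefore $\sqrt{p_m}=\|\Pi_mw_m\|\le\|\Pi_mv_T\|+2\sum_{t<T}\|\Pi_mv_t\|$. By the Cauchy--Schwarz inequality, $\sum_m\|\Pi_mv_t\|\le\sqrt{N}$ for each $t$. Averaging over $m$ gives $\frac1N\sum_m\sqrt{p_m}\le(2T+1)/\sqrt{N}$.
\end{proof}

\begin{corollary}
Parts 1 and 3 of Theorem~\ref{thm:main}, with their stated query budgets, also hold for algorithms that need only work on the uniform prior and may prepare it or reflect about it at no cost.
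\end{corollary}
\begin{proof}
For the uniform prior and the oracle $O_m$, the posterior state is $\ket{m}$ and $P(E)/\Gamma_E=1/N$. With $T\in O(1)$, Lemma~\ref{lem:hybrid} gives $\Ps\in O(1/N)$ for some $m$, which rules out $G$. If $I$ makes at most $S$ queries on average for every $m$, abort it when it is about to exceed $2S$ queries. By Markov's inequality it still outputs $m$ with probability at least $1/2$. Hence $(4S+1)^2\ge N/2$, and $S\in\Omega(\sqrt{N})$.
\end{proof}

\section{Conclusion}

The impossibility theorem of Wiebe and Granade follows from~\eqref{eq:key}, which says that the probability of succeeding and then finding a hypothesis cannot exceed the prior probability of that hypothesis. An update that multiplies the probability of some hypothesis by $r$ can therefore succeed with probability at most $1/r$, and the same limit applies to any scheme of repairs and retries.

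This separates two obstacles to learning with a quantum memory. An agent that can prepare its prior again faces a cost in queries, which comes from the hardness of search. An agent that holds only the quantum register is limited by linearity, and no number of queries helps. This gives a further reason to keep classical or redundant information about the distribution, as the approximate methods of~\cite{WG15} do.

\end{document}
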